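\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}

\title{Stable Matchings on the Line:\\
A Short Proof of the Ride Hailing Bound using Cyclic Symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose passengers and cabs are placed on the real line by independent Poisson
processes of intensities $\lambda$ and $\mu$, where $0<\lambda<\mu$, and everyone
prefers a closer partner. How large is the distance $X$ from a typical passenger
to her cab in the stable matching? Abadi and Prabhakar proved that
$\E(X)\le\bigl(1+\ln\frac{\mu+\lambda}{\mu-\lambda}\bigr)/(\mu-\lambda)$, using a
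queueing decomposition and a long combinatorial computation. We give a short,
self-contained proof that needs neither. Its one combinatorial step is to close an
interval into a circle and appeal to cyclic symmetry. The proof gives the stronger
bound $\E(X)\le 1/(\mu-\lambda)$. As a by-product we obtain the distribution of
$X$, which shows that this bound is tight within a factor of four.
\end{abstract}

\section{Introduction}

Gale and Shapley \cite{GS} called a matching between two sides of a market
\emph{stable} if no two participants would both rather be with each other than
with their assigned partners. Holroyd, Pemantle, Peres and Schramm \cite{HPPS}
studied this notion for two Poisson processes of equal intensity, with preferences
given by distance. On the line they found that the distance between typical
partners has infinite mean.

Abadi and Prabhakar \cite{AP} proposed distance-based preferences as a model of
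real markets. In their ride hailing model, passengers and cabs form independent
Poisson processes on the line, with intensities $0<\lambda<\mu$. The surplus of
cabs makes the mean distance finite. Their main theorem for this model states that
the distance $X$ from a typical passenger to her stable partner satisfies
\begin{equation}\label{eq:AP}
\E(X)\le\Bigl(1+\ln\frac{\mu+\lambda}{\mu-\lambda}\Bigr)\frac1{\mu-\lambda}.
\end{equation}
This theorem is our subject. The results of \cite{AP} on hypercubes concern a
separate model, and we do not revisit them.

\smallskip
\noindent\textbf{Our results.} We prove that $\E(X)\le1/(\mu-\lambda)$ for all
$0<\lambda<\mu$. This implies \eqref{eq:AP}, since the logarithm is positive.

The idea is to ask directly when a passenger at $0$ is matched to a cab at $t$.
This happens exactly when neither is taken first by someone outside $[0,t]$, and
the points between them pair off among themselves. The probabilities of the two
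outer events are square roots of tail probabilities of matching distances. The
probability of the inner event follows from cyclic symmetry. Multiplying the three
gives the density of $X$, and the inequality $2ab\le a^2+b^2$ then gives the
bound. The same density also yields a formula for $\Prob(X>t)$ and the lower bound
$\E(X)>1/(4(\mu-\lambda))$. Neither is needed for \eqref{eq:AP}.

Section~\ref{sec:background} fixes the model and reviews earlier work.
Section~\ref{sec:line} states three lemmas and the results, and
Section~\ref{sec:conclusion} concludes. The proofs are in the Appendix.

\section{Background and Previous Work}\label{sec:background}

Passengers are blue points and cabs are red points of $\R$. A \emph{matching} is a
set of disjoint red--blue pairs. The \emph{matching distance} $d(x)$ is the
distance from $x$ to its partner, or $\infty$ if $x$ is unmatched. A red point $r$
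and a blue point $b$ form a \emph{blocking pair} if $|r-b|<\min\{d(r),d(b)\}$. A
matching with no blocking pair is \emph{stable}.

Throughout, the blue and red points are independent Poisson processes of
intensities $\lambda$ and $\mu$, respectively, with $0<\lambda<\mu$. The stable
matching is almost surely unique (Section~\ref{sec:greedy}). As usual, a typical
point is represented by an extra point at the origin. Thus $X$ is the matching
distance of a blue point added at $0$. We write $Y$ for the matching distance of a
red point added at $0$ instead.

Besides the elementary properties of Poisson processes, we use their ergodicity
(translation-invariant events have probability $0$ or $1$) and the following
textbook identity.

\begin{theorem}[Mecke equation {\cite[Theorem 4.1]{LP}}]
If $\Pi$ is a Poisson process of intensity $\nu$ on $\R$ and $f\ge0$ is
measurable, then
\[
\E\sum_{y\in\Pi}f(y,\Pi)=\nu\int_\R\E f(y,\Pi\cup\{y\})\,dy .
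\]
\end{theorem}

The only earlier proof of \eqref{eq:AP} that we know is the one in \cite{AP}. It
has two stages. The first splits the points into alternating sequences called
potential waves, finds the size of a wave from a random walk, and identifies its
gaps with busy cycles of a queue. The second averages the cost of a wave over all
orderings of its gaps. It expands this average, by induction, as a sum over
partitions into odd parts, deduces that it is concave, and solves a recursive
inequality. We use neither stage. Holroyd, Janson and W\"astlund \cite{HJW} and
Angel and Gadhiwala \cite{AG} have since studied larger families of matchings that
include the stable one, for equal intensities.

Several of our ingredients have precedents. The greedy construction is that of
\cite{HPPS}, and property~(N) below is a form of the nesting property in
\cite{AP}. We reprove both. Splitting a survival event into two independent
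half-line events is familiar from ballistic annihilation; see \cite{HST}. Our
symmetry argument is in the tradition of the cycle lemmas of Dvoretzky and Motzkin
\cite{DM} and Spitzer \cite{Sp}. Merging a shortest gap with its two neighbors
appears in \cite{AP}, and it is also the rule of a coarsening model studied by
Bray, Derrida and Godr\`eche \cite{BDG}. Gallay and Mielke \cite{GM} solve the
mean-field equation of that model by a hyperbolic substitution. This solvability
suggested the form of Corollary~\ref{cor:law}, although no result about coarsening
enters our proofs.

\section{Stable Matching on the Line}\label{sec:line}

\subsection{Greedy Matching}\label{sec:greedy}

Call a set $S$ of red and blue points \emph{regular} if it is locally finite, its
pairwise distances are distinct, and for every $t$ the gaps longer than $t$ split
it into finite clusters. The Poisson configuration is almost surely regular, also
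after adding one or two fixed points. Subsets of regular sets are regular.

The \emph{greedy algorithm} on $S$ lets time $t$ increase from $0$. If a red and a
blue point at distance $t$ are both still present at time $t$, it matches them and
removes them. This is well defined, because up to any given time it runs
separately on finite clusters. The outcome is stable, since a blocking pair would
have been matched. Conversely, in any stable matching a red and a blue point are
partners exactly when neither has a closer partner. By induction on distance
within clusters, the greedy matching is therefore the only stable one, and $d(x)$
is the time at which $x$ is removed.

We use one geometric property of the algorithm.
\begin{itemize}
\item[(N)] \emph{When a pair is removed, no point still present lies between its
two members.}
\end{itemize}
Indeed, such a point would differ in color from one of the two, and would have
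been matched to it earlier.

So a point acts as a wall for as long as it is present. For $x\in S$, let $d^-(x)$
and $d^+(x)$ be its matching distances when the algorithm is run on
$S\cap(-\infty,x]$ and on $S\cap[x,\infty)$, respectively.

\begin{lemma}\label{lem:cut}
Let $S$ be regular.
\begin{enumerate}
\item[(i)] For every $x\in S$, we have $d(x)=\min\{d^-(x),d^+(x)\}$.
\item[(ii)] Points $x<y$ of $S$ are partners in $S$ if and only if they are
partners in $S\cap[x,y]$ and both $d^-(x)$ and $d^+(y)$ exceed $y-x$.
\end{enumerate}
\end{lemma}
\begin{proof}
Given in Appendix~\ref{app:lemmas}.
\end{proof}

\subsection{Matching the Ends of an Interval}

The next lemma handles the inner event in Lemma~\ref{lem:cut}(ii). If the two ends
of the interval are glued together, they become one point on a circle, with the
same chance as any other of being the last one left.

\begin{lemma}\label{lem:cycle}
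Let $t>0$ and let $m\ge0$ be an integer. Put a blue point at $0$, a red point at
$t$, and $2m$ independent uniform points in $(0,t)$, colored by independent fair
coins. In the stable matching of these points, $0$ and $t$ are partners with
probability $1/(2m+1)$.
\end{lemma}
\begin{proof}
Given in Appendix~\ref{app:lemmas}.
\end{proof}

Fair coins suffice even though $\lambda\ne\mu$. The ends can be partners only if
the interior has $m$ points of each color, and a bias multiplies the probabilities
of all such colorings by the same factor.

\subsection{The Matching Distance}

Set
\[
s=\mu+\lambda,\qquad \delta=\mu-\lambda,\qquad c=2\sqrt{\lambda\mu},\qquad
g(t)=e^{-st}\sinh(ct),
\]
and note that $s^2-c^2=\delta^2>0$. The intensities of the blue and red points
that remain after time $t$ are
\[
u(t)=\lambda\,\Prob(X>t),\qquad v(t)=\mu\,\Prob(Y>t).
\]
The two preceding lemmas give the rate at which they decrease.

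\begin{lemma}\label{lem:density}
For $0<\lambda<\mu$ and all $t\ge0$,
\begin{equation}\label{eq:density}
\lambda-u(t)=\mu-v(t)=\int_0^t\frac{g(r)}{r}\sqrt{u(r)v(r)}\,dr .
\end{equation}
In particular, $v=u+\delta$. Moreover, $X<\infty$ almost surely.
\end{lemma}
\begin{proof}
Given in Appendix~\ref{app:lemmas}.
\end{proof}

The factor $1/r$ cancels when we take the mean, and this leads to the main
theorem.

\begin{theorem}\label{thm:main}
Let the blue and red points be independent Poisson processes on $\R$ of
intensities $0<\lambda<\mu$. The distance $X$ from a typical blue point to its
stable partner satisfies
\[
\E(X)\le\frac1{\mu-\lambda}.
\]
In particular, \eqref{eq:AP} holds.
\end{theorem}
\begin{proof}
Given in Appendix~\ref{app:main}.
\end{proof}

To see how much the bound loses, we can solve \eqref{eq:density}.

\begin{corollary}\label{cor:law}
In the setting of Theorem~\ref{thm:main}, for all $t\ge0$,
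\[
\Prob(X>t)=\frac{\mu-\lambda}{\lambda}\,
\sinh^2\Biggl(\frac14
\int_{(\sqrt\mu-\sqrt\lambda)^2}^{(\sqrt\mu+\sqrt\lambda)^2}
\frac{e^{-yt}}{y}\,dy\Biggr).
\]
Consequently,
\[
\E(X)\ge\frac{\mu}{2(\mu+\lambda)}\cdot\frac1{\mu-\lambda}>\frac1{4(\mu-\lambda)}.
\]
\end{corollary}
\begin{proof}
Given in Appendix~\ref{app:law}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The ride hailing bound of \cite{AP} follows from two observations about the greedy
algorithm: a point that is still present separates the line, and the last survivor
on a circle is equally likely to be any of the points. For Poisson passengers and
cabs with $0<\lambda<\mu$, these place $(\mu-\lambda)\E(X)$ between $1/4$ and $1$,
so the logarithm in \eqref{eq:AP} is unnecessary. Both observations depend on the
order of the line, and a treatment of the plane would need other ideas.

\appendix
\section{Appendix}

\subsection{Proofs of the lemmas in Section~\ref{sec:line}}\label{app:lemmas}

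\begin{proof}[\textbf{Proof of Lemma~\ref{lem:cut}}]
Let $F=\{x\}$ for (i) and $F=\{x,y\}$ for (ii). Cut the line at $F$ into closed
pieces, and compare the run on $S$ with separate runs on the pieces. By (N), while
all of $F$ is present, every pair removed from $S$ lies within one piece. The
pieces share only points of $F$, so a removal that avoids $F$ affects only its own
piece. By induction on distance within clusters, the run on $S$ and the separate
runs therefore remove the same pairs, up to and including the first pair that
meets $F$, if there is one.

For (i), this says that $x$ is removed at time $\min\{d^-(x),d^+(x)\}$. For (ii),
the first pair meeting $F$ is $\{x,y\}$ exactly when the middle run matches $x$ to
$y$ and the outer runs keep $x$ and $y$ beyond time $y-x$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:cycle}}]
Give each of the $2m+1$ gaps the sign $-1$ if its ends differ in color, and $+1$
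otherwise. The gap lengths are exchangeable. Independently of them, the signs are
uniform among all sequences with product $-1$. Hence the law of the sequence of
signed gaps is invariant under cyclic shifts.

Glue $0$ to $t$ and forget the colors. This gives a circle with $2m+1$ points and
$2m+1$ signed arcs. While at least three points remain, delete both ends of the
shortest negative arc. Merge that arc with its two neighbors, adding the three
lengths and multiplying the three signs. The product of all signs stays $-1$, so a
negative arc always exists, and ties have probability zero. After $m$ steps
exactly one point survives. The rule commutes with cyclic shifts, so the survivor
is the glued point with probability $1/(2m+1)$.

As long as the glued point is present, the arcs are the gaps between the remaining
points of $[0,t]$, and an arc is negative exactly when the ends of its gap differ
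in color. By (N), the shortest negative arc then joins the pair that the greedy
algorithm removes next. So the glued point survives if and only if the algorithm
removes all interior points without using $0$ or $t$. By (N) again, this happens
if and only if it matches $0$ to $t$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:density}}]
Let $h(r)$ be the probability that a blue point at $0$ and a red point at $r>0$
are partners when the only other points are the Poisson points in $(0,r)$. The
number of those points is Poisson with mean $sr$. Given their number, they are
independent and uniform, and each is blue with probability $\lambda/s$. By (N),
only colorings with equally many points of each color, say $m$, contribute. Each
has probability $(\lambda\mu/s^2)^m$, which is $(c/s)^{2m}$ times its probability
under fair coins. Lemma~\ref{lem:cycle} gives
\[
h(r)=\sum_{m\ge0}e^{-sr}\frac{(sr)^{2m}}{(2m)!}\Bigl(\frac cs\Bigr)^{2m}
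\frac1{2m+1}=\frac{g(r)}{cr}.
\]

Let $p(r)=\Prob(d^+(0)>r)$ for a blue point added at $0$, and let $q(r)$ be the
same probability for a red point. By reflection, $d^-(0)$ has the same law as
$d^+(0)$. Poisson points in disjoint intervals are independent, so
Lemma~\ref{lem:cut}(i) gives
\[
u=\lambda p^2,\qquad v=\mu q^2 .
\]
Likewise, by Lemma~\ref{lem:cut}(ii), a blue and a red point added at distance
$r$, in either order, are partners with probability $p(r)h(r)q(r)$. Apply the
Mecke equation to the red points in $[-t,t]$, counting those matched to a blue
point added at $0$. This yields
\[
\lambda-u(t)=\lambda\,\Prob(X\le t)=2\lambda\mu\int_0^tp(r)h(r)q(r)\,dr .
\]
With the colors exchanged, the same count gives the same value for $\mu-v(t)$.
Since $2\lambda\mu\,pq=c\sqrt{uv}$, this proves \eqref{eq:density}.

Finally, $v(t)\ge\delta$ for all $t$, so the unmatched red points have positive
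intensity. By ergodicity they exist almost surely. An unmatched blue point would
form a blocking pair with any of them, so $X<\infty$ almost surely.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Let $I=\lambda\,\E(X)$. Computing the mean once from the tail and once from the
density in \eqref{eq:density}, we get
\[
I=\int_0^\infty u\,dt=\int_0^\infty g\sqrt{uv}\,dt .
\]
This is finite, because $uv\le\lambda\mu$ and $g$ is integrable.

We need two facts about $g$. Since $\sinh$ is convex on $[0,\infty)$ and $c<s$,
\[
g(t)\le\frac cs\,e^{-st}\sinh(st)\le\frac c{2s},
\qquad\text{so}\qquad
g^2\le\frac{\lambda\mu}{s^2}\le\frac\lambda s .
\]
Also, squaring $g(t)=\frac12\bigl(e^{-(s-c)t}-e^{-(s+c)t}\bigr)$ gives
\[
\int_0^\infty g^2\,dt=\frac18\Bigl(\frac1{s-c}-\frac2s+\frac1{s+c}\Bigr)
=\frac{\lambda\mu}{s\delta^2}.
\]
Now integrate the inequality $2g\sqrt{uv}\le u+g^2v=u+g^2u+\delta g^2$ to obtain
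\[
2I\le I+\frac\lambda s\,I+\frac{\lambda\mu}{s\delta}.
\]
Since $1-\lambda/s=\mu/s$, this says $I\le\lambda/\delta$. Hence
$\E(X)\le1/(\mu-\lambda)$. \qed

\subsection{Proof of Corollary~\ref{cor:law}}\label{app:law}

Note that $s\pm c=(\sqrt\mu\pm\sqrt\lambda)^2$, and let
$\theta(t)=\frac14\int_{s-c}^{s+c}e^{-yt}\,dy/y$. By \eqref{eq:density}, $u$ is
continuous, and hence continuously differentiable on $(0,\infty)$. It is positive,
because $X>t$ whenever $[-t,t]$ contains no red point. Therefore
\[
\frac{d}{dt}\operatorname{arsinh}\sqrt{u/\delta}
=\frac{u'}{2\sqrt{u(u+\delta)}}=-\frac{g(t)}{2t}=\theta'(t).
\]
Both $u$ and $\theta$ tend to $0$ as $t\to\infty$. Thus $u=\delta\sinh^2\theta$,
which is the stated formula.

For the lower bound, put $a=1/(s+c)$ and $b=1/(s-c)$, so that
$\theta(t)=\frac14\int_a^be^{-t/y}\,dy/y$. Integrating first in $t$ and then using
Jensen's inequality,
\[
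\int_0^\infty\theta^2\,dt=\frac1{16}\int_a^b\!\!\int_a^b\frac{dy\,dz}{y+z}
\ge\frac{(b-a)^2}{16(a+b)}=\frac{\lambda\mu}{2s\delta^2}.
\]
Since $\sinh\theta\ge\theta$, we conclude that
$\E(X)\ge\frac\delta\lambda\int_0^\infty\theta^2\,dt\ge\frac{\mu}{2s\delta}$. \qed

\begin{thebibliography}{99}

\bibitem{AP}
H.~K. Abadi and B.~Prabhakar.
Stable matchings in metric spaces: Modeling real-world preferences using
proximity. arXiv:1710.05262, 2017.

\bibitem{AG}
O.~Angel and N.~Gadhiwala.
Unbalanced minimal matchings for measurable scale invariant costs on
$\mathbb{R}^d$. arXiv:2609.19426, 2026.

\bibitem{BDG}
A.~J. Bray, B.~Derrida and C.~Godr\`eche.
Non-trivial algebraic decay in a soluble model of coarsening.
\emph{Europhys. Lett.} 27 (1994), 175--180.

\bibitem{DM}
A.~Dvoretzky and Th.~Motzkin.
A problem of arrangements.
\emph{Duke Math. J.} 14 (1947), 305--313.

\bibitem{GS}
D.~Gale and L.~S. Shapley.
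College admissions and the stability of marriage.
\emph{Amer. Math. Monthly} 69 (1962), 9--15.

\bibitem{GM}
Th.~Gallay and A.~Mielke.
Convergence results for a coarsening model using global linearization.
arXiv:math/0209208, 2002.

\bibitem{HST}
J.~Haslegrave, V.~Sidoravicius and L.~Tournier.
Three-speed ballistic annihilation: phase transition and universality.
\emph{Selecta Math.} 27 (2021).

\bibitem{HJW}
A.~E. Holroyd, S.~Janson and J.~W\"astlund.
Minimal matchings of point processes.
\emph{Probab. Theory Related Fields} 184 (2022), 571--611.

\bibitem{HPPS}
A.~E. Holroyd, R.~Pemantle, Y.~Peres and O.~Schramm.
Poisson matching.
\emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 45 (2009), 266--287.

\bibitem{LP}
G.~Last and M.~Penrose.
\emph{Lectures on the Poisson Process}.
Cambridge University Press, 2017.

\bibitem{Sp}
F.~Spitzer.
A combinatorial lemma and its application to probability theory.
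\emph{Trans. Amer. Math. Soc.} 82 (1956), 323--339.

\end{thebibliography}
\end{document}
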